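# A short proof of Harris recurrence for the dynamic polygon sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given that the reversible jump sampler of Pievatolo and Green, which moves among simple polygons in a rectangle, is reversible, irreducible, aperiodic and Harris recurrent, and so converges from every starting polygon. The birth and death probabilities are assumed positive. The target density is assumed positive, with sufficiently fast geometric decay in the number of vertices. This covers the prior and posterior densities of those authors wherever their propriety bound is finite. Atoms are placed at the vertices of the starting polygon, after which one detailed balance formula gives both invariance and recurrence. No small set, drift function or uniform bound on acceptance probabilities is needed.

**Keywords and phrases:** detailed balance, Harris recurrence, random polygons, reversible jump MCMC.

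## 1 Introduction

An irreducible aperiodic Markov chain with an invariant distribution converges from almost every starting point. A simulation, however, begins at a point chosen by its user, and Harris recurrence is the property which guarantees that this point is not an exception. It is delicate when only part of the state is updated at each step, because a piece of the initial state might survive for ever.

This article concerns the sampler with which Pievatolo and Green (1998) fit a polygon to the outline of an object in a noisy image. It is a reversible jump algorithm (Green, 1995) that moves, adds or removes one vertex at a time. Their main theoretical result is that the chain has the target as its equilibrium distribution and is Harris recurrent. References to details of their paper are to its revised version of 30 May 1997.

Their argument follows a method developed for spatial point processes (Geyer and Møller, 1994; Geyer, 1999). It bounds the acceptance probabilities, seeks small sets among polygons with few vertices, and computes the drift of an exponential function of the number of vertices. Some of these steps fail when the proposal scale shrinks with the polygon, as it does here (see Section 4). The proof below shows that the result is nevertheless correct.

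Short proofs are known for full-dimensional Metropolis-Hastings chains (Tierney, 1994) and for chains with a transition density (Asmussen and Glynn, 2011). The polygon sampler is of neither kind. Forré (2026) gives a general route to convergence without small sets, one hypothesis of which is that the singular part of the law of the chain vanishes from every start. For polygons, that hypothesis is the difficult point.

The closest work is that of Roberts and Rosenthal (2006), who build on Chan and Geyer (1994). In fixed dimension they prove Harris recurrence of irreducible random-scan Metropolis-within-Gibbs chains whose target is integrable over all coordinate hyperplanes, by induction on subchains (their Theorems 12 and 16 and Corollary 18). Their trans-dimensional criteria assume that suitable moves are eventually accepted with probability one. We owe to them the ideas of following the initial coordinates and of integrating the target with some coordinates held fixed.

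Our contribution is to treat all the choices of fixed coordinates at once, by putting atoms at the initial vertices. Detailed balance then fails only when an initial vertex is lost, and this happens finitely often. A standard identity for symmetric kernels finishes the proof, with no induction and no appeal to recurrence theory.

Section 2 sets out the model, and Section 3 the algorithm and the theorem. Section 4 contains a comparison with the original argument and an extension. The whole proof is in the Appendix.

## 2 The model

Let $D$ be a closed rectangle of area $|D|>0$. A vector $(v_1,\ldots,v_k)\in D^k$ of $k\ge3$ distinct points is a *polygon* if the segments joining them in cyclic order form a simple closed curve. Straight angles are allowed. These vectors form an open subset of $D^k$.

We identify the $2k$ labellings of a polygon obtained by cyclic shifts and reversal. Let $C_k$ be the resulting space, and $C=\bigcup_{k\ge3}C_k$. A set of polygons is measurable when its labellings form a Borel set. Functions on $C$ are extended by zero to vectors that are not polygons.

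Any finite measure $\lambda$ on $D$ gives a measure $\mu_\lambda$ on $C$ through

$$
\int_C \psi\,d\mu_\lambda=\sum_{k\ge3}\frac1{2k}\int_{D^k}\psi(v)\,\lambda^k(dv). \tag{1}
$$

We write $\mu$ for $\mu_\lambda$ when $\lambda$ is Lebesgue measure. With respect to $\mu$, the prior of Pievatolo and Green has unnormalised density

$$
\exp\Big\{-\beta k^\gamma-\frac{\alpha}{k}\sum_{i=1}^k(\theta_i(v)-\pi)^2\Big\},\qquad v\in C_k, \tag{2}
$$

where $\alpha,\beta\ge0$ and the $\theta_i(v)$ are the interior angles. The posterior is obtained on multiplying by

$$
\exp\Big\{-\frac1{2\sigma^2}\sum_{i,j}(z_{ij}-\nu_{ij}(v))^2\Big\}, \tag{3}
$$

where $z_{ij}$ is the observation at pixel $(i,j)$ and $\nu_{ij}(v)$ is the greylevel that $v$ assigns to it. Their bound on the normalising constant is finite when $\gamma>1$ and $\beta>0$, and when $\gamma=1$ and $e^\beta>|D|$.

We allow any measurable unnormalised density $p$ such that, for some constants $a<\infty$ and $\rho>|D|$,

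$$
0<p(v)\le a\rho^{-k}\qquad\text{for all } v\in C_k,\ k\ge3. \tag{4}
$$

The prior satisfies (4) in both cases above, with any $\rho>|D|$ in the first and $\rho=e^\beta$ in the second. So does the posterior, since (3) lies in $(0,1]$. By (1) and (4), $p\,d\mu$ is a finite measure, and we denote its normalisation by $\Pi$.

## 3 The reversible jump algorithm and its convergence

We label each polygon so that the vertex being changed comes last, and write $x\xi$ for the vector $x$ followed by the point $\xi$. Fix $c>0$. From a state in $C_k$, the following moves are attempted with probabilities $m_k$, $b_k$ and $d_k$, which sum to one.

1. *Perturbation.* Choose a vertex $\xi$ uniformly and write the state as $y\xi$. Draw $\eta$ from the isotropic normal density $q_y(\xi,\cdot)$ with mean $\xi$ and standard deviation $|y_{k-1}-y_1|/c$. Accept $y\eta$ with probability $\min\{1,p(y\eta)/p(y\xi)\}$. Note that $q_y(\xi,\eta)=q_y(\eta,\xi)$.

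2. *Birth.* Choose a side uniformly and write the state as $x$, the chosen side joining $x_k$ to $x_1$. Draw $\xi$ from the isotropic normal density $r_x$ with mean $(x_k+x_1)/2$ and standard deviation $|x_k-x_1|/c$. Accept $x\xi$ with probability $\min\{1,R_k(x,\xi)\}$, where

$$
R_k(x,\xi)=\frac{p(x\xi)\,d_{k+1}/(k+1)}{p(x)\,r_x(\xi)\,b_k/k}. \tag{5}
$$

3. *Death.* If $k=3$, stay put. Otherwise choose a vertex $\xi$ uniformly, write the state as $x\xi$, and accept $x$ with probability $\min\{1,1/R_{k-1}(x,\xi)\}$.

A proposal that is not a polygon in $D$ is rejected. This is the kernel of Pievatolo and Green, their Jacobian being absorbed in $r_x$. We call the kernel $P$ and the chain $(X_n)$.

**Theorem.** *Suppose that (4) holds and that $b_k>0$ and $d_{k+1}>0$ for every $k\ge3$. Then $P$ is reversible with respect to $\Pi$, $\Pi$-irreducible and aperiodic. It is also Harris recurrent: for every $v\in C$ and every measurable $A$ with $\Pi(A)>0$,*

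$$
\Pr(X_n\in A\text{ infinitely often}\mid X_0=v)=1.
$$

Pievatolo and Green assume in addition that $b_k$ and $d_k$ are bounded away from zero.

As in their paper, convergence follows from Theorem 1 of Tierney (1994): a $\Pi$-irreducible, aperiodic, Harris recurrent kernel with invariant distribution $\Pi$ satisfies $\|P^n(v,\cdot)-\Pi\|_{TV}\to0$ for every $v$.

## 4 Discussion

The proof needs irreducibility only in qualitative form, and its one estimate is the sum of a geometric series. This matters, because the uniform estimates of the original argument are not available.

First, admissible deletions do not have acceptance probabilities bounded away from zero. Take a quadrilateral $x\xi$ and let the two neighbours of $\xi$ tend to a common point other than $\xi$. Then $r_x(\xi)\to0$. The densities (2) and (3) are bounded above and away from zero on $C_3\cup C_4$, so $1/R_3(x,\xi)\to0$.

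Second, no set containing $C_3$ is small. One step multiplies the diameter of the polygon by at most $1+|u|/c$, where $u$ is the standard normal vector used in the proposal. Hence, for fixed $n$ and $\delta>0$, we have $P^n(t,\{\mathrm{diam}>\delta\})\to0$ as the triangle $t$ shrinks. A measure lying below $P^n(t,\cdot)$ for all triangles $t$ therefore vanishes on every set $\{\mathrm{diam}>\delta\}$, and so is zero.

The restriction $\rho>|D|$ can be removed at the price of one further citation. Ajtai *et al.* (1982) proved that there is a constant $L$ such that any $k$ points in the plane, no three collinear, are the vertex set of at most $L^k$ simple polygons. The bound extends to all sets of $k$ points, because simplicity survives small perturbations. Averaging (1) over the $k!$ orderings of the coordinates gives

$$
\mu_\lambda(C_k)\le \frac{\{L\lambda(D)\}^k}{k!}.
$$

Thus $p\,d\mu_\lambda$ is finite for every finite $\lambda$ whenever the inequalities (4) hold with some $\rho>0$. Finiteness is the only use made of $\rho>|D|$, so the theorem extends to the prior and posterior with any $\alpha,\beta\ge0$ and any real $\gamma$. The same bound shows that $\mu(C)<\infty$, which Pievatolo and Green left undecided. The Appendix does not use this extension.

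We obtain no rate of convergence.

## Appendix

### Transition kernels

Let $S\subset D$ be a finite set, possibly empty. Choose $\varepsilon>0$ so small that

$$
\lambda=\text{Lebesgue measure on }D+\varepsilon\sum_{\zeta\in S}\delta_\zeta
$$

has total mass less than $\rho$. Put $d\omega=p\,d\mu_\lambda$. By (1) and (4),

$$
\omega(C)\le a\sum_{k\ge3}\{\lambda(D)/\rho\}^k<\infty. \tag{6}
$$

For $y\in D^{k-1}$ and $x\in D^k$ define

$$
\begin{aligned}
f_k(y,\xi,\eta)&=\frac{m_k}{k}\,q_y(\xi,\eta)\min\{p(y\xi),p(y\eta)\},\\
g_k(x,\xi)&=\min\Big\{\frac{b_k}{k}\,p(x)\,r_x(\xi),\ \frac{d_{k+1}}{k+1}\,p(x\xi)\Big\}.
\end{aligned}
$$

Each is taken to be zero unless both states involved are polygons. For any measurable $F\ge0$ on $C\times C$ that vanishes on the diagonal, the three moves give

$$
\begin{aligned}
\iint F(v,w)\,\omega(dv)P(v,dw)=\frac12\sum_{k\ge3}\Big[
&\int F(y\xi,y\eta)\,f_k(y,\xi,\eta)\,\lambda^{k-1}(dy)\,\lambda(d\xi)\,d\eta\\
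{}+{}&\int F(x,x\xi)\,g_k(x,\xi)\,\lambda^k(dx)\,d\xi\\
{}+{}&\int F(x\xi,x)\,g_k(x,\xi)\,\lambda^k(dx)\,\lambda(d\xi)\Big],
\end{aligned} \tag{7}
$$

where all points range over $D$. Indeed, $f_k$ and $g_k$ are the products of the target density, the selection probability, the proposal density (if any) and the acceptance probability. From a state with $j$ vertices, the $j$ choices of vertex or side contribute equal integrals, since $\lambda^j$ is invariant under cyclic shifts. This turns the factor $1/(2j)$ in (1) into $1/2$. Pievatolo and Green use the same relabelling for Lebesgue measure.

### Invariance

Let $s(v)$ be the number of vertices of $v$ that belong to $S$. We read two facts from (7).

**(a)** *The measure $I\{s(v)=s(w)\}\,\omega(dv)P(v,dw)$ is symmetric in $v$ and $w$.*

Its part on the diagonal is trivially symmetric. In (7), the points integrated against Lebesgue measure may be taken outside $S$. The condition $s(v)=s(w)$ then holds automatically in the second integral, and means $\xi\notin S$ in the other two. Imposing it therefore just replaces $\lambda(d\xi)$ by $d\xi$. After this replacement, exchanging the arguments of $F$ swaps the last two integrals. It leaves the first unchanged, since $f_k$ is symmetric in $\xi$ and $\eta$.

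**(b)** *The measure $\omega P$ is absolutely continuous with respect to $\omega$.*

Let $\omega(B)=0$. Since $p>0$, the labellings of $B\cap C_k$ form a $\lambda^k$-null set for each $k$. Take $F(v,w)=I\{w\in B,\ w\ne v\}$. Lebesgue measure on $D$ is at most $\lambda$, so every integral in (7) vanishes. The diagonal contributes at most $\omega(B)=0$. Hence $\omega P(B)=0$.

When $S$ is empty, $\omega$ is a multiple of $\Pi$ and $s\equiv0$. Then (a) says that $P$ is reversible with respect to $\Pi$, so $\Pi$ is invariant.

### Aperiodicity and irreducibility

The use of rejections and the reduction to a triangle in this subsection follow Pievatolo and Green.

From any state, a birth outside $D$ is proposed with positive probability, and it is rejected. Thus $P(v,\{v\})>0$ for all $v$, which excludes periodicity.

Call a measurable set $B$ *accessible* if $\sum_{n\ge1}P^n(v,B)>0$ for every $v\in C$. We must show that every set of positive $\Pi$-measure is accessible.

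Every polygon with at least four vertices has a vertex whose deletion leaves a polygon. If there is a straight angle, its vertex will do. Otherwise we use the two ears theorem (Meisters, 1975), by which some vertex has neighbours joined by an open segment lying in the interior of the polygon. The deletion is proposed and accepted with positive probability, since every factor in (5) is positive. So from any state the chain reaches a triangle with positive probability.

Now take a triangle $t$, and a point $\xi\in D$ off the three lines through its sides. Some cyclic order of the four points is a polygon: the order around their convex hull if they are in convex position, and any order otherwise. This quadrilateral arises from $t$ by a birth, and deleting any of its vertices leaves a triangle. Thus a birth followed by a death replaces any prescribed vertex of $t$ by $\xi$, with a subprobability density that is positive for almost every $\xi\in D$. Replacing the three vertices in turn gives $P^6(t,B)>0$ whenever $B\subset C_3$ and $\Pi(B)>0$. All such sets $B$ are therefore accessible.

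Finally let $\Pi(A)>0$, and let $T$ be the set of triangles $t$ with $P^n(t,A)=0$ for all $n\ge1$. By reversibility,

$$
\int_A\sum_{n\ge1}P^n(v,T)\,\Pi(dv)=\int_T\sum_{n\ge1}P^n(t,A)\,\Pi(dt)=0.
$$

So $T$ is not accessible, and hence $\Pi(T)=0$. It follows that $C_3\setminus T$ is accessible. Since $A$ can be reached from each point of that set, $A$ is accessible too.

### Harris recurrence

Fix a starting polygon $v_0\in C_k$ and a set $A$ with $\Pi(A)>0$. **Take $S$ to be the vertex set of $v_0$.** Then $\omega(\{v_0\})=\varepsilon^kp(v_0)>0$, so the law of $X_0$ is absolutely continuous with respect to $\omega$. By (b), so is the law of every $X_n$.

Kill the chain when it meets $A$ or when $s$ changes. The killed chain has kernel

$$
K(v,dw)=I\{v\notin A,\ w\notin A,\ s(v)=s(w)\}\,P(v,dw),
$$

and $\omega(dv)K(v,dw)$ is symmetric by (a). The probability of surviving for ever from $v$ is the decreasing limit $h(v)=\lim_n K^n1(v)$. Bounded convergence gives $Kh=h$, and irreducibility gives $h<1$ everywhere. By symmetry and (6),

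$$
\int h\,d\omega=\int K^nh\,d\omega=\int h\cdot K^n1\,d\omega\ \longrightarrow\ \int h^2\,d\omega .
$$

Hence $\int h(1-h)\,d\omega=0$, so $h=0$ almost everywhere with respect to $\omega$. It follows that $E\,h(X_n)=0$ for every $n$.

New vertices are drawn from densities, so almost surely none of them lies in $S$. The non-negative integers $s(X_n)$ are therefore non-increasing, and eventually constant. If the chain visits $A$ only finitely often, there is thus a time $n$ from which it avoids $A$ and $s$ stays constant. By the Markov property,

$$
\Pr(X_n\in A\text{ only finitely often})\le\sum_{n\ge0}E\,h(X_n)=0.
$$

This completes the proof of the theorem. ∎
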